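# Exact and Exponentially Stable Distributed Optimization over Cell Complexes: The First Betti Number Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a distributed algorithm can minimize a sum of conflicting local costs exactly while having a single, exponentially stable equilibrium. On any class of cell complexes closed under finite covers, such an anonymous algorithm exists if and only if every member has first Betti number zero. In that case a gradient flow coupled by the topological Dirac operator succeeds. The obstruction applies to all smooth time-invariant algorithms, linear or not, with arbitrary finite-dimensional memory. For linear algorithms it persists even when the cells have unique identifiers. It is also quantitative: the number of variables exchanged per channel must grow linearly with the side of a torus, which is sharp, and linearly with the girth of a regular graph of fixed degree. Hence bounded bandwidth fails even on Ramanujan graphs, whereas on Ramanujan complexes of the same degree the Dirac flow converges at a rate independent of the size of the network.

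## 1 Introduction

Constant-gain methods for distributed optimization fall into two families. Distributed gradient descent [3] has a unique, exponentially stable equilibrium, but that equilibrium is biased when the local costs disagree. EXTRA [4], gradient tracking [5] and the Wang–Elia dynamics [6] remove the bias, but each has a conserved quantity. Depending on where this marginal mode sits, a small persistent error drives either the output or an internal variable to infinity.

This tension has been analyzed mainly for identical linear time-invariant agents coupled through a graph Laplacian. In that setting, robust averaging protocols have been characterized [7], and one state per agent is known not to suffice [8]. With one communicated variable, freedom from initialization is obtained at the price of unbounded states [9]. The transfer functions of all valid algorithms are described in [10]. These results do not decide whether a different coupling could remove the marginal mode.

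Rodriguez-Camargo, Urquijo-Rodriguez and Mojica-Nava [1] proposed such a coupling. Building on [2], their DOSC dynamics place a gradient flow on each node, edge and face of a complex and connect these flows by the Dirac operator. They prove global exponential convergence to a single point under two restrictions: the complex must satisfy an admissibility condition, and all local costs must have the same minimizer up to sign. They single out conflicting per-cell costs as the main open problem, and they ask how far admissibility can be relaxed.

We answer both questions, for the Dirac coupling and for every competing local method.

**Contributions.**

(i) We prove that exactness and exponential stability are compatible precisely when the first Betti number vanishes (Theorem 1). A Dirac-coupled flow then achieves both, at an explicit rate (Theorem 3). Every complex that is admissible in the sense of [1] has a positive first Betti number.

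(ii) In the presence of holes we bound from below the communication of any smooth rule, even one designed with full knowledge of the network. The bounds cover cyclic covers (Theorem 6) and all graph covers of large girth (Theorem 8). The latter rests on a dimension estimate for lifted linear systems that is uniform in their coefficients (Lemma 7).

(iii) We show that tuning linear weights locally from unique identifiers does not remove the obstruction (Theorem 9).

Thus faces give a provable advantage that no amount of graph expansion can replace. Table 1 compares the methods.

**Table 1.** Exactness and stability for conflicting local costs.

| Method | Exact | Unique exponentially stable equilibrium | Networks |
|---|---|---|---|
| Constant-gain gradient descent [3] | no | yes | all |
| EXTRA, gradient tracking, Wang–Elia [4–6] | yes | no | all |
| DOSC [1] | no | yes | admissible |
| Dirac flow (2) | yes | yes | $\beta_1=0$ |

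Several of our tools have earlier sources. Covering arguments for anonymous networks go back to Angluin [11]; see also [12]. Smooth averaging rules are linearized to obtain lower bounds in [13]. The contrast between the consensus mode and all other modes, which drives Theorem 6, also underlies [7, 10]. The sufficiency half of Theorem 1 is the easier one: it uses a cross-term Lyapunov function as in Qu and Li [14], and Garland's method [15] makes its rate uniform. Optimization with homological constraints is discussed in [16].

The constraint systems of Section 5 are sheaves on graphs. Their behavior under covers was studied by Friedman [17], and for fixed coefficients a non-quantitative form of Lemma 7 belongs to the theory of $L^2$-approximation [18]. Our proof of that lemma uses the recursion of Gaussian belief propagation. Theorem 9 uses Ramsey's theorem as in [19], together with the model-theoretic fact that polynomial equations cannot define an infinite order.

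Section 2 fixes notation. Section 3 defines the model and states the main theorem. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats examples, and Section 7 concludes.

## 2 Preliminaries

**Definition 1 (Cell complexes).** A *complex* $\mathcal K$ is a finite connected oriented graph with at least one edge, together with a finite, possibly empty, set of faces. Loops and multiple edges are allowed. Each face is attached along a closed walk with a marked starting node. There are $N_0$ nodes, $N_1$ edges and $N_2$ faces, and $\mathcal N=N_0+N_1+N_2$ cells.

The *incidence graph* $\mathcal H$ has the cells as vertices. It has one *channel* for each end of an edge and one for each side of a face. Every cell numbers its own channels.

**Definition 2 (Incidence matrices).** Let $B_1\in\mathbb R^{N_0\times N_1}$ and $B_2\in\mathbb R^{N_1\times N_2}$ be the signed incidence matrices, so that $B_1B_2=0$. The Hodge Laplacian on edges is
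$$L_1=B_1^\top B_1+B_2B_2^\top .$$
The first Betti number is $\beta_1=\dim\ker L_1$, and $\lambda$ denotes the smallest eigenvalue of $L_1$.

Thus $\beta_1=0$ exactly when the face boundaries span the real cycle space. Signals take values in $\mathbb R^d$, and we omit Kronecker factors $I_d$.

**Definition 3 (Covers).** A *cover* of $\mathcal K$ is a connected covering space $\widetilde{\mathcal K}\to\mathcal K$ with a finite number $n$ of sheets. It inherits its cells, orientations, marks and channel numbers from $\mathcal K$, which we call the *template*.

Every ring covers the complex with one node and one loop. Every square lattice tessellation of the torus (SLTT) covers the complex with one node, two loops and one square.

If $\beta_1(\mathcal K)>0$, the fundamental group maps onto $\mathbb Z$. This gives a connected infinite covering space $\mathcal K^{(\infty)}$ with cells $(\sigma,j)$, where $j\in\mathbb Z$ is the *level*. A channel $\ell$ from $\sigma$ to $\tau$ lifts to channels from $(\sigma,j)$ to $(\tau,j+a_\ell)$, for an integer $a_\ell$. Reducing levels modulo $n$ gives the *cyclic cover* $\mathcal K^{(n)}$. We put $\alpha=\sum_\ell|a_\ell|$.

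## 3 The Stably Exact Optimization Framework

### 3.1 Standing Assumptions

**Assumption 1 (Local costs).** Each cell $\sigma$ holds a $C^2$ cost $F^\sigma:\mathbb R^d\to\mathbb R$ with $\nu I\preceq\nabla^2F^\sigma\preceq\mu_0I$, where $\nu>0$.

No relation between the local minimizers is assumed. The lower bounds use only the *test costs*
$$F^\sigma(z)=\tfrac\nu2\|z-u^\sigma e_1\|^2,\qquad u^\sigma\in\mathbb R .$$

**Definition 4 (Local rules).** In a *local rule of bandwidth $w$* on $\mathcal K$, each cell has a state $\xi^\sigma$ in a Euclidean space of arbitrary finite dimension. At each instant the following happens.

1. Messages are exchanged in finitely many rounds. Each message is a function of the sender's cost, its state and the messages it received in earlier rounds. In total, at most $w$ real numbers cross each channel in each direction.
2. The derivative $\dot\xi^\sigma$ and an output in $\mathbb R^d$ are computed from the cell's cost, its state and all messages it received.

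These maps may differ from cell to cell but do not depend on time. On test costs they are $C^1$ jointly in $u^\sigma$ and their other arguments. The rule is *lifted* to a cover by letting each cell use the maps of its image, with its own cost and state.

The definition allows multi-hop communication, nonlinear coupling, and access to gradients, Hessians or proximal maps.

An *anonymous algorithm* on a class of complexes assigns a local rule to each member, in such a way that the rule of a cover is the lift of the rule of its template. This holds whenever a cell determines its program from the dimensions, orientations and channel numbers that it sees along walks of bounded length.

### 3.2 Problem Formulation

Every cell is to compute
$$z^*=\arg\min_{z\in\mathbb R^d}\sum_\sigma F^\sigma(z).\tag{1}$$
The per-cell problem of [1] has summands $F^\sigma(\widehat U^\sigma z)$ with known signs $\widehat U^\sigma=\pm1$. Absorbing the signs into the costs gives (1).

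**Definition 5 (Stable exactness).** A rule is *stably exact* on a complex if, for all costs satisfying Assumption 1, it has a locally exponentially stable equilibrium that attracts every trajectory and at which every cell outputs $z^*$.

**Theorem 1 (Topological characterization).** *Let $\mathcal C$ be a class of complexes that contains all covers of its members. The following are equivalent.*

1. *Some anonymous algorithm is stably exact on every member of $\mathcal C$.*
2. *Every member of $\mathcal C$ has $\beta_1=0$.*
3. *The Dirac flow (2) below is stably exact on every member of $\mathcal C$, for every gain $\gamma>0$.*

Examples of such classes are the simplicial complexes with prescribed vertex links, the admissible complexes of [1], and the covers of a fixed complex. In the last case, condition 2 says that no finite-index subgroup of the fundamental group maps onto $\mathbb Z$.

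Some uniformity requirement is needed in such a theorem. A rule tailored cell by cell to one network can simply run on a spanning tree, for which $\beta_1=0$.

### 3.3 Dirac Dynamics

Give each cell an *anchor*: a node is its own anchor, an edge is anchored at its tail, and a face at its starting node. Let $f_i$ be the sum of the costs anchored at node $i$, and put $f(z_0)=\sum_if_i(z_0^i)$. Then $\nu I\preceq\nabla^2f\preceq\mu I$, where $\mu$ is $\mu_0$ times the largest number of cells sharing an anchor.

For a spinor $\boldsymbol z=(z_0,z_1,z_2)$ of node, edge and face signals, consider
$$
\begin{aligned}
\dot z_0&=-\nabla f(z_0)-\gamma B_1z_1,\\
\dot z_1&=\gamma B_1^\top z_0-\gamma B_2z_2,\\
\dot z_2&=-\nu z_2+\gamma B_2^\top z_1 .
\end{aligned}\tag{2}
$$
The coupling is the weighted Dirac operator of [1] with gains of opposite signs, $\gamma_0=-\gamma_1=\gamma$.

Each cell outputs the signal of its anchor and sends back its gradient at that point. Edges relay these messages for faces, adding gradients bound for the same node. Hence (2) is an anonymous algorithm of bandwidth $2d$.

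### 3.4 The synchronized optimum

**Proposition 2 (Equilibria).** *The equilibria of (2) form a nonempty affine space of dimension $d\beta_1$. At each of them $z_0=\mathbf 1\otimes z^*$ and $z_2=0$.*

*Proof.* At an equilibrium $B_1^\top z_0=B_2z_2$. The two sides are orthogonal, so both vanish, and $z_0=\mathbf 1\otimes z$ for some $z$. Summing the node equations gives $\sum_i\nabla f_i(z)=0$, so $z=z^*$. Pairing the face equation with $z_2$ gives $\nu\|z_2\|^2=\gamma z_1^\top B_2z_2=0$.

The remaining conditions are
$$B_2^\top z_1=0,\qquad \gamma B_1z_1=-\nabla f(\mathbf 1\otimes z^*).$$
The last right-hand side sums to zero over the nodes. The second equation therefore has a solution in $\operatorname{im}B_1^\top\subseteq\ker B_2^\top$. All solutions are obtained from it by adding elements of $\ker L_1$. ∎

The edge signals are multipliers that carry gradient imbalances through the network. Without faces they are determined only up to a circulation. The faces detect circulations and damp them.

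## 4 Convergence analysis

### 4.1 Global convergence

**Theorem 3 (Global convergence and robustness).** *Suppose $\beta_1=0$. Let $\boldsymbol z^*$ be the equilibrium of (2), and put*
$$\kappa=\frac{\nu\gamma^2\lambda}{3(2\gamma^2\lambda+\mu^2)} .$$
*If a bounded measurable disturbance $\eta(t)$ is added to the right-hand side of (2), every solution satisfies*
$$\|\boldsymbol z(t)-\boldsymbol z^*\|\le\sqrt3\,\Big(e^{-\kappa t}\|\boldsymbol z(0)-\boldsymbol z^*\|+\kappa^{-1}\sup_{s\le t}\|\eta(s)\|\Big).$$
*In particular, (2) is stably exact.*

*Proof.* Let $x$ collect the node and face components of $\delta=\boldsymbol z-\boldsymbol z^*$, and let $y$ be its edge component. Put $C=[B_1^\top,\,-B_2]$, so that $CC^\top=L_1$. For $\eta=0$,
$$\dot x=-H(t)x-\gamma C^\top y,\qquad\dot y=\gamma Cx,$$
where $H(t)$ is an averaged Hessian with $\nu I\preceq H(t)\preceq\mu I$.

The matrix $C^+=C^\top L_1^{-1}$ has norm $\lambda^{-1/2}$. Moreover $CC^+=I$, and $C^+C$ is an orthogonal projection. Therefore
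$$
\frac{d}{dt}\,x^\top C^+y\le\frac{\mu}{\sqrt\lambda}\|x\|\|y\|-\gamma\|y\|^2+\gamma\|x\|^2
\le\Big(\gamma+\frac{\mu^2}{2\gamma\lambda}\Big)\|x\|^2-\frac\gamma2\|y\|^2 .
$$
Define
$$V=\tfrac12\|\delta\|^2+\varepsilon\,x^\top C^+y,\qquad\varepsilon=\frac{\nu\gamma\lambda}{2\gamma^2\lambda+\mu^2}.$$
Since $\varepsilon\lambda^{-1/2}\le\nu/(2\sqrt2\mu)\le\frac12$, we have $\frac14\|\delta\|^2\le V\le\frac34\|\delta\|^2$. Since $\varepsilon\gamma\le\nu$,
$$\dot V\le-\frac\nu2\|x\|^2-\frac{\varepsilon\gamma}2\|y\|^2\le-\frac{\varepsilon\gamma}{2}\|\delta\|^2\le-2\kappa V .$$
The function $\|\delta\|_*=\sqrt V$ is a Euclidean norm. With the disturbance present it satisfies $\frac d{dt}\|\delta\|_*\le-\kappa\|\delta\|_*+\|\eta\|_*$ almost everywhere. Integrating and comparing the two norms proves the claim. ∎

### 4.2 Rates independent of size

The hypothesis of Theorem 3 can be certified locally. The next proposition is Garland's argument [15], written for the unweighted Laplacian.

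**Proposition 4 (Local certificate).** *Let $\mathcal K$ be a simplicial complex. Suppose the link of every node is a $k$-regular graph whose Laplacian has second smallest eigenvalue at least $\theta k$, where $\frac12<\theta\le1$. Then $\lambda\ge(2\theta-1)k$.*

*Proof.* Write an edge signal as $y_{ij}=-y_{ji}$. Let $\mathcal E_i=\sum(y_{ij}-y_{il})^2$, summed over the triangles $ijl$ at node $i$. The link has more than $k$ vertices, so its spectral gap gives
$$\mathcal E_i\ge\theta k\sum_jy_{ij}^2-(B_1y)_i^2 .$$
Apply the identity $(a+b)^2+(b+c)^2+(c+a)^2=(a+b+c)^2+a^2+b^2+c^2$ to the three signals around each triangle. This yields $\sum_i\mathcal E_i=\|B_2^\top y\|^2+k\|y\|^2$. Summing the inequalities over $i$ now gives $y^\top L_1y\ge(2\theta-1)k\|y\|^2$. ∎

## 5 The topological obstruction

Throughout this section, a rule on the template may be designed with full knowledge of the cover on which it runs, including its size and spectrum.

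### 5.1 Linearization

A *constraint system* on $\mathcal H$ consists of a finite-dimensional real space $E_\ell$ for each channel and a subspace $W_\sigma\subseteq\bigoplus_{\ell\ni\sigma}E_\ell$ for each cell. Its solution space is
$$Z(\mathcal H)=\{(y_\ell):(y_\ell)_{\ell\ni\sigma}\in W_\sigma\text{ for every }\sigma\}.$$
This space is isomorphic to the kernel of
$$\partial:\bigoplus_\sigma W_\sigma\to\bigoplus_\ell E_\ell,\qquad(\partial y)_\ell=y_{\sigma,\ell}-y_{\tau,\ell},\tag{3}$$
where $\ell$ runs from $\sigma$ to $\tau$. The system lifts to the incidence graph $\widetilde{\mathcal H}$ of any cover.

**Lemma 5 (Linearization).** *Suppose a rule of bandwidth $w$ on $\mathcal K$ has a stably exact lift to an $n$-sheeted cover. Then there is a constraint system with $\dim E_\ell\le2w$ such that*
$$Z(\mathcal H)=0,\qquad Z(\widetilde{\mathcal H})\cong\{u\in\mathbb R^S:\mathbf 1^\top u=0\},$$
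*where $S$ is the fiber of a cell. The isomorphism commutes with deck transformations.*

*Proof.* Let $S$ be the fiber of a cell $\sigma_0$, and use test costs with $u^\sigma=0$ outside $S$. Write the dynamics on the cover as $\dot\xi=\Psi(\xi,u)$. Let $h(\xi,u)\in\mathbb R^S$ list the first output coordinates of the cells in $S$.

*The equilibrium.* For $u=0$, the states that are constant on fibers form an invariant linear subspace. The equilibrium $\xi^0$ attracts all of them, so it is constant on fibers, and so are its messages.

Exponential stability makes $A=\partial_\xi\Psi(\xi^0,0)$ invertible, because the derivative $e^{tA}$ of the flow tends to zero. The implicit function theorem gives a $C^1$ branch of equilibria $\xi(u)$. Equilibria are unique, so exactness gives
$$h(\xi(u),u)=\frac{\mathbf 1\mathbf 1^\top u}{n\mathcal N}.$$
Let $\mathcal T$ be the space of pairs $(\delta\xi,u)$ annihilated by the derivatives of both $\Psi$ and $h$ at $(\xi^0,0)$. Differentiating the last identity shows that
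$$\mathcal T=\{(-A^{-1}\partial_u\Psi\,u,\;u):\mathbf 1^\top u=0\}.\tag{4}$$

*The local constraints.* For a template cell $\sigma$, consider variations of its state, its incoming and outgoing messages and, if $\sigma=\sigma_0$, its input. Let $\widehat W_\sigma$ consist of the variations that satisfy the linearized message equations and the linearized equation $\dot\xi^\sigma=0$. For $\sigma=\sigma_0$ we also require zero variation of the first output coordinate. These equations are the same at all cells over $\sigma$, because $\xi^0$ is constant on fibers.

Let $E_\ell$ be the space of message variations on $\ell$ in both directions. Let $W_\sigma$ be the projection of $\widehat W_\sigma$ to the messages.

Messages are determined round by round by states and inputs. Hence the families of elements of the spaces $\widehat W_\sigma$ that agree on every channel of $\widetilde{\mathcal H}$ correspond bijectively to $\mathcal T$. A family that agrees on every channel of $\mathcal H$ lifts to an element of $\mathcal T$ with constant $u$, so it is zero by (4). This proves $Z(\mathcal H)=0$.

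It also proves that $\widehat W_\sigma\to W_\sigma$ is injective, since an element with zero messages extends by zero to such a family. Thus $Z(\widetilde{\mathcal H})\cong\mathcal T$, and all the identifications respect deck transformations. ∎

It remains to show that a system with no nonzero solutions on the template cannot have this many on the cover.

### 5.2 Cyclic covers

**Theorem 6 (Cost of one hole).** *Suppose $\beta_1(\mathcal K)>0$. If a rule of bandwidth $w$ on $\mathcal K$ has a stably exact lift to $\mathcal K^{(n)}$, then*
$$w\ge\frac{n-1}{2\alpha}.$$

*Proof.* Complexify the system of Lemma 5. For $\zeta^n=1$, the solutions on the cover that are multiplied by $\zeta$ from one level to the next form the kernel of
$$(\partial(\zeta)y)_\ell=y_{\sigma,\ell}-\zeta^{a_\ell}y_{\tau,\ell}.$$
By Lemma 5, $\partial(1)$ is injective, while $\partial(\zeta)$ is not injective for the other $n-1$ roots of unity.

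Choose a maximal minor that is nonzero at $\zeta=1$. After negative powers are cleared row by row, it is a nonzero polynomial of degree at most $\sum_\ell|a_\ell|\dim E_\ell\le2w\alpha$. It has at least $n-1$ roots. ∎

*Proof of Theorem 1.* Theorem 3 shows that 2 implies 3, and 3 implies 1 because (2) is anonymous. Assume 1, and suppose some $\mathcal K\in\mathcal C$ has $\beta_1>0$. Its rule has a finite bandwidth, and the lift of that rule to $\mathcal K^{(n)}\in\mathcal C$ is stably exact for every $n$. This contradicts Theorem 6. ∎

**Remark 1.** Lemma 5 uses only an equilibrium that is constant on fibers, has an invertible Jacobian, and continues to exact equilibria for small $u$. The bounds therefore hold for discrete-time iterations as well, with $\Psi$ the increment.

For a linear rule that has an exact equilibrium for every $u$, insufficient bandwidth forces $A$ to be singular. A left null vector of $A$ is then a conserved quantity, and arbitrarily small constant disturbances can make the state unbounded.

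### 5.3 Covers of large girth

Cyclic covers are long and thin, so one might attribute Theorem 6 to poor connectivity. We now show that the obstruction persists on graphs with any amount of expansion. Fourier analysis is no longer available, and the estimate must not depend on the coefficients, which may be tuned to the cover.

For each channel $\ell$ of $\widetilde{\mathcal H}$, choose a positive integer $\rho(\ell)$ with the following property. The non-backtracking walks that begin with $\ell$, in either direction, and have between $2$ and $\rho(\ell)$ channels end in pairwise distinct channels, all different from $\ell$.

**Lemma 7 (Uniform dimension bound).** *If a constraint system satisfies $Z(\mathcal H)=0$, then on every cover*
$$\dim Z(\widetilde{\mathcal H})\le\sum_{\ell\in\widetilde{\mathcal H}}\frac{\dim E_\ell}{\rho(\ell)} .$$

*Proof.* We use induction on $\sum_{\ell\in\mathcal H}\dim E_\ell$. The claim is trivial when this sum is zero.

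Suppose some projection $W_\sigma\to E_\ell$ is not onto. Replace $E_\ell$ by its image and restrict the constraints accordingly. This changes no solution space, so induction applies. We may therefore assume that all these projections are onto.

*A recursion for energies.* For a directed channel $b$, let $\bar b$ be its reverse. Write $b\to b'$ if $b'$ leaves the head of $b$ and $b'\ne\bar b$. The symbols $E_b$ and $y_b$ refer to the underlying channel. Fix bases, and identify quadratic forms with symmetric matrices.

For a family $J=(J_b)$ of positive semidefinite forms on the spaces $E_b$, define
$$(\mathcal BJ)_b(x)=\min\Big\{\sum_{b\to b'}J_{b'}(y_{b'}):\ y\in W_{\mathrm{head}(b)},\ y_b=x\Big\}.$$
This is again a positive semidefinite form. The map $\mathcal B$ is monotone and positively homogeneous, hence continuous at positive definite families. Consider the nondecreasing sequence
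$$J^0=0,\qquad J^{t+1}=I+\mathcal BJ^t .$$

*The sequence is unbounded.* Otherwise it converges to a family $J\succeq I$ with $J=I+\mathcal BJ$. Give $W_\sigma$ the squared norm $\sum_bJ_b(y_b)$, summed over the channels $b$ leaving $\sigma$. Let $\pi_b:W_\sigma\to E_b$ be the projection, written in an orthonormal basis of $W_\sigma$. Then $\sum_b\pi_b^\top J_b\pi_b$ is the identity.

The least squared norm of a preimage under $\pi_b$ is the form $(\pi_b\pi_b^\top)^{-1}$. By the definition of $\mathcal B$, it also equals $J_b+(\mathcal BJ)_{\bar b}=J_b+J_{\bar b}-I$. Taking traces and summing over all cells gives
$$
\sum_\sigma\dim W_\sigma=\sum_b\operatorname{tr}\big[J_b(J_b+J_{\bar b}-I)^{-1}\big]
>\sum_b\operatorname{tr}\big[J_b(J_b+J_{\bar b})^{-1}\big]=\sum_\ell\dim E_\ell .
$$
So the map (3) has a nonzero kernel, contrary to $Z(\mathcal H)=0$.

*An energy that cannot decay.* Divide $J^t$ by its total trace and pass to a convergent subsequence. The limit $J$ is nonzero and positive semidefinite. Since $J^t\preceq I+\mathcal BJ^t$ and the traces diverge,
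$$J_b(y_b)\le\sum_{b\to b'}J_{b'}(y_{b'})\qquad\text{for all }y\in W_{\mathrm{head}(b)}.\tag{5}$$
Put $G_\ell=J_b+J_{\bar b}$, where $b$ and $\bar b$ are the two directions of $\ell$, and lift these forms to the cover.

Let $y\in Z(\widetilde{\mathcal H})$. Iterate (5) from both directions of a channel $\ell$. For every $k\ge2$, this bounds $G_\ell(y_\ell)$ by the sum of $G_{\ell'}(y_{\ell'})$ over the last channels $\ell'$ of the $k$-channel non-backtracking walks beginning with $\ell$. Add these bounds for $2\le k\le\rho(\ell)$, and include the term of $\ell$ itself. No channel is counted twice, so
$$\rho(\ell)\,G_\ell(y_\ell)\le G(y):=\sum_{\ell'\in\widetilde{\mathcal H}}G_{\ell'}(y_{\ell'}).\tag{6}$$

*Counting dimensions.* Let $Z'=\{y\in Z(\widetilde{\mathcal H}):G(y)=0\}$. The form $G$ is positive definite on $Z(\widetilde{\mathcal H})/Z'$. Relative to $G$, the form $y\mapsto G_\ell(y_\ell)$ has rank at most $\operatorname{rank}G_\ell$, and by (6) its eigenvalues are at most $1/\rho(\ell)$. These forms sum to $G$. Taking traces,
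$$\dim Z(\widetilde{\mathcal H})-\dim Z'\le\sum_{\ell\in\widetilde{\mathcal H}}\frac{\operatorname{rank}G_\ell}{\rho(\ell)} .$$
Finally, $Z'$ is the lifted solution space of the system obtained by replacing each $E_\ell$ by $\ker G_\ell$. That system is strictly smaller because $J\neq0$, and it has no nonzero solution on $\mathcal H$. By induction, $\dim Z'\le\sum_{\ell\in\widetilde{\mathcal H}}\dim\ker G_\ell/\rho(\ell)$. Adding the two bounds completes the proof. ∎

**Theorem 8 (Cost of large girth).** *Let $\mathcal K$ be a graph with $N_1$ edges, and let $\widetilde{\mathcal K}$ be any cover with $n\ge2$ sheets and girth $g$. If a rule of bandwidth $w$ on $\mathcal K$ has a stably exact lift to $\widetilde{\mathcal K}$, then*
$$w\ge\frac{n-1}{n}\cdot\frac{g}{4N_1}\ge\frac{g}{8N_1}.$$

*Proof.* The graph $\widetilde{\mathcal H}$ has $2nN_1$ channels and girth $2g$. Two walks of at most $g$ channels that begin with the same channel use fewer than $2g$ channels in total, so they lie in a tree. In a tree, a non-backtracking walk with at least two channels is a path determined by its first and last channels. We may therefore take $\rho\equiv g$. Lemmas 5 and 7 give $n-1\le2nN_1\cdot2w/g$. ∎

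### 5.4 Identifiers

The preceding bounds use the fact that cells in a fiber run the same program. For linear rules, breaking this symmetry locally is not enough.

In a *linear rule with identifiers of radius $r$*, the cells of the cover carry distinct positive integers. The template still prescribes the dimensions of states and messages. On test costs, all maps are linear in the input, the state and the messages. Their coefficients at a cell are arbitrary functions of its template cell and of the identifiers found along walks of at most $r$ channels from it.

**Theorem 9 (Identifiers do not help).** *Suppose $\beta_1(\mathcal K)>0$, and let $w,r\ge1$. There is an $n$ such that every linear rule with identifiers, of radius $r$ and bandwidth $w$, fails to be stably exact on $\mathcal K^{(n)}$ for some assignment of identifiers.*

The proof is given in Appendix A.

## 6 Examples

### 6.1 Admissible complexes

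The admissibility condition of [1] provides an edge signal $\widehat u_1$ with entries $\pm1$ such that $B_1\widehat u_1=0$ and $B_2^\top\widehat u_1=0$. Hence $\beta_1>0$. Admissibility also passes to covers.

By Theorem 1, no anonymous algorithm is stably exact on all covers of even one admissible complex. In particular, no smooth, time-invariant, anonymous local feedback added to DOSC can solve the per-cell problem on these complexes while retaining exponential convergence to a single point.

### 6.2 Rings and the SLTT

For the one-loop template, $\alpha=1$. A translation-invariant stably exact rule on the ring with $n$ nodes therefore needs $w\ge(n-1)/2$.

The $n\times n$ SLTT covers the horizontal cyclic cover $\mathcal K^{(n)}$ of the one-square template, for which $\alpha=2$. Stable exactness descends to intermediate covers, because lifted costs have the same minimizer and lifted states form an invariant subspace. Hence $w\ge(n-1)/4$.

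Both bounds have the right order in $n$. On the ring, attach at every node a cost-free face that runs once around the ring. On the SLTT, attach at every node two such faces, along its row and its column. The resulting complexes have $\beta_1=0$, so Theorem 3 applies. Store each new face signal at its starting node. The new terms in (2) are sums around a ring, row or column, and they can be formed by passing partial sums for $O(n)$ rounds. This gives a translation-invariant rule of bandwidth $O(nd)$.

### 6.3 Ramanujan graphs and Ramanujan complexes

Lubotzky, Phillips and Sarnak [20] construct arbitrarily large $14$-regular Ramanujan Cayley graphs with $N$ nodes and girth $g=\Omega(\log N)$. They cover the template with one node and seven loops. Although their spectral expansion is asymptotically optimal, Theorem 8 shows that every stably exact lifted rule needs
$$w\ge g/56=\Omega(\log N).$$

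In contrast, the building of $\mathrm{PGL}_3(\mathbb F_2((t)))$ has arbitrarily large finite simplicial quotients, among them Ramanujan complexes, in which every vertex link is the incidence graph of the Fano plane [21]. Their underlying graphs are also $14$-regular.

The link is $3$-regular with second adjacency eigenvalue $\sqrt2$, so Proposition 4 gives $\lambda\ge3-2\sqrt2$. At most $1+14+21=36$ cells share an anchor, so $\mu\le36\mu_0$. By Theorem 3, the Dirac flow with any fixed gain is stably exact on all these complexes. Its bandwidth is $2d$, and the bounds on its rate and disturbance gain do not depend on the number of cells.

## 7 Conclusions and Future Work

On classes of networks closed under covers, the marginal mode of exact distributed optimization can be removed precisely when the faces span the cycle space. The Dirac coupling then removes it. Otherwise no smooth anonymous algorithm can do so, whatever its memory, and neither large expansion nor local tuning of linear weights is a substitute for faces.

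The lower bounds do not cover vanishing gains, discontinuous rules, or structure computed globally in advance. Three questions remain open. First, can a nonlinear anonymous rule on all rings have an exact equilibrium that is asymptotically, though not exponentially, stable? Second, is a uniform lower bound on $\lambda$ necessary for size-independent stability on all covers of a complex? Third, what is the best trade-off between bandwidth, stability margin and bias when holes are present and a small bias is tolerated?

## Appendix A. Proof of Theorem 9

Put $c=2w\alpha$, $m=2c+2$, $s=2r\alpha+1$ and $n=2sm$. Suppose the rule is stably exact on $\mathcal K^{(n)}$ for every assignment of identifiers.

*Two rank estimates.* Use test costs with inputs supported on a fiber $S$, as in Lemma 5. Take as variables the states, the inputs on $S$, and two copies of each message, one belonging to the sender and one to the receiver. Impose the following equations:

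- the message equations and the equations $\dot\xi^\sigma=0$;
- the vanishing of the first output coordinate on $S$;
- the equality of the two copies of each message.

Only equations of the last kind involve two cells. Let $M$ be the resulting square matrix.

Deleting its input columns and output rows leaves an invertible matrix, as one sees by eliminating the messages round by round. The size $\Lambda$ of that matrix is a multiple of $n$ and does not depend on the assignment. By exactness, the Schur complement is $\mathbf 1\mathbf 1^\top/(n\mathcal N)$. Hence $\operatorname{rank}M=\Lambda+1$.

Extend the equations periodically to $\mathcal K^{(\infty)}$. Group the levels into *sectors* of $2s$ consecutive levels, so that one period consists of $m$ sectors. Let $R(j,t)$ be the rank of the columns belonging to sectors $j,\dots,j+t-1$.

At most $c$ equations straddle the boundary between two consecutive levels. Apart from those at its two ends, the nonzero rows of one period are rows of $M$. Thus
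$$R(1,m)\le\Lambda+1+2c.\tag{7}$$

Fix an integer $T>c(\Lambda+1)+2c+1$. The lift of $M$ to $\mathcal K^{(Tn)}$ is obtained from the columns of $T$ periods by adding rows together, so its rank is at most $R(1,Tm)$. It decomposes into Fourier blocks $M(\zeta)$ with $\zeta^T=1$, where $M(1)=M$. At most $c$ rows of $M(\zeta)$ depend on $\zeta$, and each can be taken affine in $\zeta$. A minor of order $\Lambda+1$ that is nonzero at $\zeta=1$ therefore has at most $c$ roots. Hence
$$R(1,Tm)\ge(T-c)(\Lambda+1)>T\Lambda+2c+1.\tag{8}$$

*An assignment with shift-invariant ranks.* Split each sector into two halves of $s$ levels. Split the positive integers into consecutive blocks of size $s\mathcal N$. Take distinct block numbers $p_1,\dots,p_m,q_1,\dots,q_m$, with every $p_i$ smaller than every $q_j$. Fill the two halves of sector $j$ with the blocks $p_j$ and $q_j$, in a fixed order.

A cell sees at most $s$ consecutive levels. Each matrix entry therefore depends on at most one $p_i$ and at most one $q_j$.

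Finitely many minors determine $R(1,t)$ for $t\le Tm$. By Ramsey's theorem, there is an infinite set of block numbers on which the vanishing of each of these minors depends only on the relative order of the $2m$ numbers. We work inside this set.

We claim that exchanging two numbers $p_i,p_j$ that are adjacent in this order does not affect the vanishing. Otherwise, after possibly renaming $i$ and $j$, some minor $\Delta$ vanishes when $p_i<p_j$ and does not vanish when $p_j<p_i$. Here both numbers lie in the same gap between the remaining ones.

No entry depends on both $p_i$ and $p_j$. The Leibniz formula therefore writes $\Delta$ as a sum of $k$ products $\varphi(p_i)\psi(p_j)$, where $k$ depends only on the order of the minor. Choose the remaining numbers so that the gap contains
$$x_1<y_1<\dots<x_{k+1}<y_{k+1}.$$
The matrix with entries $\Delta(p_i=y_a,\,p_j=x_b)$ is triangular with nonzero diagonal, so it has rank $k+1$. But it is a sum of $k$ matrices of rank at most one. This contradiction proves the claim.

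The same argument applies to the $q_j$. The ranks are thus unchanged when the $p_i$ are permuted among themselves and the $q_j$ among themselves. A shift by one sector is such a permutation. Hence, for these assignments, $R(j,t)=R(t)$ is independent of $j$ for $t\le Tm$.

*The contradiction.* Rank is submodular, so
$$R(j,t+1)-R(j,t)\le R(j+1,t)-R(j+1,t-1).$$
The increments of $R(t)$ therefore form a nonincreasing sequence of integers, starting from $R(0)=0$. By (7), the $m$th increment is at most $R(m)/m<\Lambda/m+1$. Since $\Lambda/m$ is an integer, this increment and all later ones are at most $\Lambda/m$. It follows that
$$R(Tm)\le\Lambda+1+2c+(T-1)\Lambda=T\Lambda+2c+1,$$
which contradicts (8). ∎
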